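\documentclass{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,stmaryrd}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Leb}{\mathcal{L}}
\newcommand{\Ha}{\mathcal{H}^1}
\newcommand{\res}{\mathbin{\llcorner}}
\newcommand{\cur}[1]{\llbracket #1\rrbracket}
\newcommand{\ds}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spt}{spt}

\title{Optimal transport paths with small capacity.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article determines the behavior of ramified optimal transport with the capacity induced cost $\M_{\alpha,c}$ of Sun and Xia as $c\to0$. For $1-1/m<\alpha<1$ and arbitrary compactly supported measures in $\R^m$, the minimal cost is
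$c^{\alpha-1}\big(W_1+Kc^{1/m}\int|f|^{1-1/m}+o(c^{1/m})\big)$.
Here $W_1$ is the Monge distance, $f$ is the density of the absolutely continuous part of the difference of the measures, and $K$ depends only on $\alpha$ and $m$. When the supports are disjoint and $f\not\equiv0$, we prove that neither cycle-free paths nor transport multi-paths attain the second term, and that the number of independent cycles of an optimal path grows faster than $1/c$.
\end{abstract}

\maketitle

\section{Introduction}

In the Monge-Kantorovich problem \cite{SanBook}, each particle pays for the distance it travels, whatever the other particles do. In ramified (or branched) transport \cite{xia2003,BCM}, particles that travel together share the cost, and optimal networks have no cycles. Limiting the mass that may travel together gives a problem that lies between these two theories.

Let $\mu^-,\mu^+$ be compactly supported measures on $\R^m$ of equal finite mass. We write $Path(\mu^-,\mu^+)$ for the set of compactly supported rectifiable $1$-currents $T=\underline{\underline{\tau}}(M,\theta,\xi)$, with real multiplicity and finite mass, such that $\partial T=\mu^+-\mu^-$. The usual ramified cost is $\M_\alpha(T)=\int_M\theta^\alpha\,d\Ha$.

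Two ways of imposing a capacity $c>0$ have been proposed. In \cite{multi}, one minimizes $\sum_k\M_\alpha(T_k)$ among \emph{transport multi-paths}. These are sequences of currents $T_k\in Path(\mu_k^-,\mu_k^+)$ with $\sum_k\mu_k^\pm=\mu^\pm$, where each $\mu_k^\pm$ has mass at most $c$. In \cite{SX}, one minimizes over $Path(\mu^-,\mu^+)$ the cost
\[
\M_{\alpha,c}(T)=c^\alpha\int_M\Big\lfloor\frac\theta c\Big\rfloor+\Big(\frac\theta c-\Big\lfloor\frac\theta c\Big\rfloor\Big)^\alpha\,d\Ha .
\]
That paper treats the existence of minimizers, shows that multi-paths are never cheaper, and computes the leading order of the cost of a fixed path as $c\to0$. It also studies when cycles can be removed. It does not determine the minimal cost for small $c$, how far apart the two models are, or how many cycles an optimal path needs.

This article addresses these three questions for $m\ge2$ and $1-1/m<\alpha<1$, the range in which all measures can be joined at finite cost. Let $f$ be the density of the absolutely continuous part of $\mu^+-\mu^-$. With no further assumption on the measures, we prove in Theorem \ref{thm:main} that
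\begin{equation}\label{eq:intro}
c^{1-\alpha}\inf_{T\in Path(\mu^-,\mu^+)}\M_{\alpha,c}(T)=W_1(\mu^-,\mu^+)+K_{\alpha,m}\,c^{1/m}\int_{\R^m}|f|^{1-1/m}\,dx+o(c^{1/m}).
\end{equation}
The constant $K_{\alpha,m}$ is comparable to $(1-\alpha)^{(m+1)/(2m)}$, uniformly in $\alpha$. In particular, the second term does not depend on the geometry of the transport rays.

Suppose in addition that the supports are disjoint and $f\not\equiv0$. Theorem \ref{thm:gap} shows that every network with $O(1/c)$ independent cycles has a strictly larger second term. Hence optimal paths have far more than $1/c$ cycles, and multi-paths are strictly more expensive at second order. As $\alpha\downarrow1-1/m$, the coefficient for multi-paths tends to infinity, while $K_{\alpha,m}$ stays bounded.

The informal reason is an asymmetry of the cost. Adding a small mass $w$ to a fully loaded route costs $w^\alpha$, but removing it changes the cost only linearly. A full route can therefore leave some mass at one point and be refilled further on, at a price linear in the mass. This is cheaper than the finest branches of a tree, and repeated refilling creates cycles.

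The closest earlier result is the theorem of Pegon and Petrache \cite{PP} on quantization of an absolutely continuous measure in the $\M_\alpha$ distance, a branched version of Zador's theorem \cite{Zador}. Like them, we define the constant by a subadditive problem on cubes, a method that goes back to \cite{BHH}. Their problem has a prescribed number of atoms and no macroscopic transport, and its minimizers are cycle-free. An expansion of the same shape as \eqref{eq:intro} was proved by Rhee \cite{Rhee} for capacitated vehicle routing with uniform random customers in a disc. Brancolini and Wirth obtained scaling laws for the excess of $\M_\alpha$ over $W_1$ as $\alpha\to1$ in a model geometry \cite{BWmicro}. They also gave a four-point example in which a staircase cost forces a cycle \cite[Remark 2.8]{BW}.

In Section 2, we collect facts on currents and on the Monge problem. In Section 3, we study transport modulo the capacity and define $K_{\alpha,m}$. In Section 4, we prove \eqref{eq:intro}. In Section 5, we prove the results on cycles and multi-paths.

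\section{Preliminaries}

Throughout, $m\ge2$, $1-1/m<\alpha<1$, and
\[
a=1-\alpha,\qquad p=1-1/m,\qquad h=c^{1/m}.
\]
Constants $C$ may change from line to line and never depend on $c$. We write $\Leb$ for Lebesgue measure and $|A|=\Leb(A)$. All other measures on $\R^m$ are finite and compactly supported, and $\|\sigma\|$ is the total variation of $\sigma$. If $\sigma$ has total mass zero, we put
\[
W(\sigma)=\sup\Big\{\int u\,d\sigma:\operatorname{Lip}(u)\le1\Big\}.
\]
By Kantorovich duality, $W_1(\mu^-,\mu^+)=W(\mu^+-\mu^-)$. We identify $1$-currents of finite mass with vector measures, and note that $\M(V)\ge W(\partial V)$. A \emph{path} is an element of some $Path(\mu^-,\mu^+)$, and $\cur{\gamma}$ is the current of an oriented curve $\gamma$.

Let $\ds{t}_c=\operatorname{dist}(t,c\Z)$ and $\ds t=\ds t_1$. We write $\sigma\equiv\sigma'\pmod c$ if $\sigma-\sigma'$ is a finite sum of Dirac masses with coefficients in $c\Z$.

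Put $H(t)=\lfloor t\rfloor+(t-\lfloor t\rfloor)^\alpha$ and $g(t)=H(t)-t$. We work with the normalized cost
\[
E_c(T)=c^{1-\alpha}\M_{\alpha,c}(T)=\int_M cH(\theta/c)\,d\Ha=\M(T)+\int_Mc\,g(\theta/c)\,d\Ha ,
\]
and denote its infimum over $Path(\mu^-,\mu^+)$ by $D_c(\mu^-,\mu^+)$. Our proofs do not use the existence of minimizers.

The function $g$ is continuous, $1$-periodic, concave on $[0,1]$, and zero at the integers. It is subadditive: for $s,t\in[0,1]$, use the concavity of $g$ if $s+t\le1$, and that of $g(1-\cdot)$ otherwise. Thus $H$ is increasing and subadditive, although not concave. It follows that $E_c$ is subadditive, also on series converging in mass. The inequalities $t^{-a}-1\ge a(1-t)$ and $(1-t)^\alpha\le1-\alpha t$ on $(0,1]$ give
\begin{equation}\label{eq:g}
g(t)\ge\tfrac a2\ds t\quad(t\in\R),\qquad g(-t)\le at\quad(t\ge0).
\end{equation}

\begin{definition}
The \emph{number of independent cycles} of a path $T$ is
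\[
b(T)=\dim\{\varphi T:\ \varphi\text{ a bounded Borel function},\ \partial(\varphi T)=0\}.
\]
\end{definition}

For a finite graph, $b(T)$ is the first Betti number. A path is cycle-free in the sense of \cite[Definition 4.2]{decomp} exactly when $b(T)=0$.

We recall the decomposition theorem of Smirnov \cite{Smirnov}; see also \cite{PS} and \cite[Section 2.1.2]{multi}.

\begin{proposition}\label{prop:smirnov}
Let $\mu^\pm$ be mutually singular. Each $T\in Path(\mu^-,\mu^+)$ can be replaced by a current $\varphi T\in Path(\mu^-,\mu^+)$, $0\le\varphi\le1$, with the following property. Writing it again as $T=\underline{\underline{\tau}}(M,\theta,\xi)$, there is a finite measure $\eta$ on simple Lipschitz curves such that:
\begin{itemize}
\item $T=\int\cur\gamma\,d\eta$, and the initial and final points are distributed as $\mu^-$ and $\mu^+$;
\item $\eta$-a.e.\ curve lies in $M$ and has direction $\xi$, up to an $\Ha$-null set;
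\item $\theta(x)=\eta(\Gamma_x)$ for $\Ha$-a.e.\ $x\in M$, where $\Gamma_x$ is the set of curves through $x$.
\end{itemize}
\end{proposition}

The next lemma is the slicing formula \cite{Simon}, read modulo $c$.

\begin{lemma}\label{lem:slice}
Let $T$ be a path and $B=\prod_i[0,s_i)$. Translate the grid generated by $B$ uniformly at random. Almost surely, for each box $Q$ of the grid there is a measure $\tau_Q$ on $\partial Q$ with
\[
\partial(T\res Q)\equiv(\partial T)\res Q+\tau_Q\pmod c .
\]
Moreover,
\begin{equation}\label{eq:slice}
\frac1{|B|}\int_{\R^m}\ds{\partial T(x+B)}_c\,dx\le\mathbb E\sum_Q\|\tau_Q\|\le2\int_M\ds\theta_c\sum_{i=1}^m\frac{|\xi_i|}{s_i}\,d\Ha .
\end{equation}
\end{lemma}

\begin{proof}
Almost surely, $\partial(T\res Q)=(\partial T)\res Q+\sum_{x\in M\cap\partial Q}\pm\theta(x)\delta_x$, with summable coefficients. Define $\tau_Q$ by reducing each coefficient modulo $c$ to $[-c/2,c/2]$. Only finitely many coefficients change. The second inequality is the coarea formula. The first holds because $\partial(T\res Q)$ has total mass zero.
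\end{proof}

We also need to know that transport rays pass through almost every point where $f\ne0$. The density bound in the proof is due to Santambrogio \cite{San09}.

\begin{lemma}\label{lem:monge}
Let $\nu=f\Leb+\nu_s$ have total mass zero, with $\nu_s$ singular. Let $u$ be $1$-Lipschitz with $\int u\,d\nu=W(\nu)$.
\begin{itemize}
\item[(a)] There is a vector measure $V$ with $\partial V=\nu$ and $\M(V)=W(\nu)$, whose absolutely continuous part has a density $v$ that is nonzero a.e.\ on $\{f\ne0\}$.
\item[(b)] For a.e.\ $x_0\in\{f\ne0\}$, $\nabla u(x_0)$ is a unit vector and
\begin{equation}\label{eq:quad}
|u(x)-u(x_0)-\nabla u(x_0)\cdot(x-x_0)|\le C(x_0)|x-x_0|^2\quad\text{for all }x.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Let $\pi$ be an optimal plan from the negative to the positive part of $\nu$. It does not charge the diagonal. Put $V_\pi=\int\cur{\overline{xy}}\,d\pi$. Since $W(\nu)\le\M(V_\pi)\le\int|x-y|\,d\pi=W(\nu)$, there is no cancellation, and $|V_\pi|=\int\Ha\res\overline{xy}\,d\pi$.

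For $i\ge1$, let $A_i=\{-i\le f<1-i\}$ and $\nu_i=|f|\Leb\res A_i$. The part of $\pi$ starting from $\nu_i$ may be replaced by any optimal plan with the same marginals. We choose it so that its image $\nu_{i,t}$ under $(x,y)\mapsto(1-t)x+ty$ has density at most $i(1-t)^{-m}$ for $0<t<1$. To see that this is possible, suppose first that the second marginal is finitely atomic. Then $\nu_{i,t}$ is a sum of homothetic copies of parts of $\nu_i$, one for each atom. By cyclical monotonicity, these overlap only on the lines joining two atoms. The general case follows by approximating the second marginal.

As $t\to0$, the measures $\nu_{i,t}$ converge weakly to $\nu_i$ with bounded densities. So $\nu_{i,t}(A)\to\nu_i(A)>0$ for every $A\subset A_i$ with $|A|>0$, and hence $|V_\pi|(A)>0$. Therefore the density of $V_\pi$ is nonzero a.e.\ on $\{f<0\}$. A second optimal plan does the same on $\{f>0\}$. The average of the two plans gives (a).

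The measure $|V|$ is carried by open segments along which $u$ increases with slope $1$. By (a), almost every $x_0\in\{f\neq0\}$ lies on one of them. Thus $u(x_0\pm se)=u(x_0)\pm s$ for some $s>0$ and some unit vector $e$. It follows that
\[
s-|x-x_0-se|\le u(x)-u(x_0)\le|x-x_0+se|-s .
\]
This gives \eqref{eq:quad} with $\nabla u(x_0)=e$ and $C(x_0)=1/(2s)$.
\end{proof}

\section{Transport problem modulo the capacity.}

Full loads travel along the rays of the Monge problem at no extra cost. The local problem should therefore prescribe the boundary only modulo $c$, and measure the cost in excess of the progress made along the rays. In this section, $C$ depends only on $m$ and $\alpha$.

\begin{definition}
For a unit vector $e$ and a path $T$, let
\[
F_{c,e}(T)=E_c(T)-\int_M\theta\,\xi\cdot e\,d\Ha=\int_Mc\,g(\theta/c)+\theta(1-\xi\cdot e)\,d\Ha .
\]
For a signed measure $\sigma$ with total mass in $c\Z$, let
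\[
\Phi_{c,e}(\sigma)=\inf\{F_{c,e}(T):\partial T\equiv\sigma\!\!\pmod c\}.
\]
We omit the index $c$ when $c=1$. For $L\in\mathbb N$, let $Q_L$ be a cube of side $L$ with an edge parallel to $e$, and define
\[
K=K_{\alpha,m}=\inf_{L\in\mathbb N}L^{-m}\,\Phi_e(\Leb\res Q_L).
\]
\end{definition}

We have $0\le F_{c,e}\le2E_c$. The functional $\Phi_{c,e}$ is subadditive and translation invariant, and $\Phi_{c,e}(-\sigma)=\Phi_{c,-e}(\sigma)$. Multiplying lengths by $r$, and masses and capacity by $c$, multiplies it by $cr$. By rotation invariance, $K$ does not depend on $e$. In the proofs we take $e$ to be the last coordinate vector and write $x=(x',x_m)$.

We first adapt the dyadic construction of \cite{xia2003}. Part (b) is a variant of an estimate of Morel and Santambrogio \cite{MS}.

\begin{lemma}\label{lem:round}
Let all measures below be supported in a cube of side $L$.
\begin{itemize}
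\item[(a)] If $\sigma$ has total mass in $c\Z$, there is a path $T$ with $\partial T\equiv\sigma\pmod c$ and $E_c(T)\le CLh\|\sigma\|^p$. If $\sigma_s$ is a fixed singular measure, the bound can be replaced by $CLh\|\sigma-\sigma_s\|^p+o(h)$ as $c\to0$.
\item[(b)] Suppose that $\sigma$ has total mass zero, and that its support meets at most $n(s)$ cubes of any grid of mesh $s$ parallel to the given cube. Then
\[
\Phi_e(\sigma)\le C\sum_{s=L,\,L/2,\,L/4,\dots}s\,n(s)^a\min\{\|\sigma\|,W(\sigma)/s\}^\alpha .
\]
\end{itemize}
\end{lemma}

\begin{proof}
By scaling, let $c=1$. Take a cube of side $2L$ containing the given cube in its interior, and consider its half-open dyadic subcubes $Q$, with centers $x_Q$ and sides $s_Q$.

Subtracting finitely many integer atoms, we may assume for the construction that all atoms of $\sigma$ have modulus at most $1/2$. Then $|\sigma|(Q)\le2/3$ for all $Q$ beyond some generation $k_0$. Put $w_Q=\sigma(Q)$ for these cubes. For the others, take $w_Q\in[-1/2,1/2]$ congruent to $\sigma(Q)$. In both cases $|w_Q|\le2\ds{\sigma(Q)}$.

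Let $T$ be the sum, over all $Q$ of generation at least $1$, of the segment from the center of the parent of $Q$ to $x_Q$, with signed weight $w_Q$. The imbalance at each center is an integer, and it is zero beyond generation $k_0$. Hence $\partial T\equiv\sigma\pmod 1$, and
\begin{equation}\label{eq:dyadic}
E_1(T)\le C\sum_Qs_Q\ds{\sigma(Q)}^\alpha .
\end{equation}
The right side is subadditive in $\sigma$. By H\"older's inequality, a generation of mesh $s$ in which $n$ cubes are charged contributes at most $Cs\min\{n,n^a\|\sigma\|^\alpha\}$. Since $ma<1$, splitting the sum at $2^{km}=A$ gives
\[
\sum_{k\ge1}2^{-k}\min\{2^{km},2^{kma}A^\alpha\}\le CA^p .
\]
This proves the first bound in (a).

A compact null set meets $o(2^{km})$ cubes of generation $k$. If $\sigma_0$ is carried by such a set, the right side of \eqref{eq:dyadic} for $\sigma_0/c$ is therefore $o(c^{-p})$. A singular measure is the sum of such a $\sigma_0$ and a measure of arbitrarily small norm. This proves the second bound.

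For (b), translate the large cube at random, so that the grid of each generation $k\ge1$ is uniformly distributed. A grid of mesh $s$ separates $x$ from $y$ with probability at most $\sqrt m|x-y|/s$. Using an optimal plan for $W(\sigma)$, we see that the mean of $\sum_{s_Q=s}|\sigma(Q)|$ is at most $C\min\{\|\sigma\|,W(\sigma)/s\}$. Now apply H\"older's and Jensen's inequalities in \eqref{eq:dyadic}.
\end{proof}

The next lemma shows that, modulo $1$, mass moves in the direction $-e$ at a linear cost.

\begin{lemma}\label{lem:back}
Let $\pi$ be a plan from $\lambda$ to $\lambda'$ concentrated on pairs $(y,y-te)$ with $t\ge0$. Then $\Phi_e(\lambda'-\lambda)\le a\int t\,d\pi$.
\end{lemma}

\begin{proof}
For one pair of mass $w$, take the segment from $y-te$ to $y$ with multiplicity $\lceil w\rceil-w$. Its boundary is congruent to $w(\delta_{y-te}-\delta_y)$. By \eqref{eq:g}, its cost $F_e$ is $g(-w)t\le awt$. Subadditivity gives the claim for finitely atomic $\pi$.

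In general, round all coordinates down to $\eps\Z$. This changes $t$ by at most $\eps$, and it changes $\lambda'-\lambda$ by a measure $\sigma_\eps$ with bounded norm and $W(\sigma_\eps)\to0$. By Lemma \ref{lem:round}(b) and dominated convergence, $\Phi_e(\pm\sigma_\eps)\to0$.
\end{proof}

\begin{proposition}\label{prop:K}
There is a constant $C_m$, depending only on $m$, such that
\[
C_m^{-1}(1-\alpha)^{\frac{m+1}{2m}}\le K_{\alpha,m}\le C_m(1-\alpha)^{\frac{m+1}{2m}} .
\]
\end{proposition}

\begin{proof}
We use boxes $B=[0,\sqrt a\,\ell)^{m-1}\times[0,\ell)$ of volume $1$ or $1/2$. In both cases, $a\ell$ is comparable to $a^{(m+1)/(2m)}$.

For the upper bound, let $|B|=1$, and let $\lambda$ be the uniform probability measure on the top face. Lemma \ref{lem:back} gives $\Phi_e(\Leb\res B-\lambda)\le a\ell$.

Join the center of the bottom face to $\lambda$ by the dyadic tree whose vertices of generation $k$ are the centers of the dyadic cubes of the cross-section, at height $(1-2^{-k})\ell$. The edges of generation $k$ have weight $\theta_k=2^{-k(m-1)}$, and their weights sum to $1$. They rise by $2^{-k}\ell$ and move horizontally by at most $\sqrt{ma}\,2^{-k}\ell$. Since $\theta_k^{-a}-1\le amk2^{kp}$, they contribute to $F_e$ at most
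\[
C_m(\theta_k^{-a}-1)2^{-k}\ell+ma\,2^{-k}\ell\le C_m\,a\ell\,k2^{-k/m}.
\]
Summing over $k$, we get $\Phi_e(\Leb\res B)\le C_ma\ell$. Now pack $Q_L$ with translates of $B$. The remainder has integer volume $O(L^{m-1})$, so it costs $o(L^m)$ by Lemma \ref{lem:round}(a).

For the lower bound, let $|B|=1/2$ and $\partial T\equiv\Leb\res Q_L$. Then $\ds{\partial T(x+B)}=1/2$ whenever $x+B\subset Q_L$. By \eqref{eq:g} and the inequality $1-\xi_m\ge|\xi'|^2/2$,
\[
g(\theta)+\theta(1-\xi_m)\ge\tfrac12\ds\theta(a+|\xi'|^2)\ge\tfrac14\ds\theta(a+\sqrt a|\xi'|)\ge\frac{a\ell}{4\sqrt m}\ds\theta\sum_i\frac{|\xi_i|}{s_i},
\]
where $s_i$ are the sides of $B$. So \eqref{eq:slice} gives $F_e(T)\ge C_m^{-1}a\ell(L-\ell)^m$ for $L>\ell$. By subadditivity, $L^{-m}\Phi_e(\Leb\res Q_L)$ does not increase when $L$ is replaced by a multiple. We may therefore let $L\to\infty$.
\end{proof}

By \cite{MS}, correcting an average displacement $\rho$ with ordinary branched transport costs at most $C\rho^{1-ma}$ per unit volume. Lemma \ref{lem:back} improves this exponent to
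\[
\kappa=1-ma+a^2/2\in(0,1-a).
\]
This improvement drives the results of Section 5.

\begin{lemma}\label{lem:shift}
Let $\lambda\ge0$ have mass $L^m$ and be supported within distance $\sqrt mL$ of $Q_L$. If $W(\Leb\res Q_L-\lambda)=\rho L^m$, then
\[
\Phi_e(\Leb\res Q_L-\lambda)\le CL^m(\rho^\kappa+L^{-p}).
\]
\end{lemma}

\begin{proof}
For $\rho\ge1$, use Lemma \ref{lem:round}(a). Let $0<\rho<1$ and $\ell=\rho^{1-a}$. Take an optimal plan from $\lambda$ to $\Leb\res Q_L$, with pairs $(y,x)$. We move each particle from $y$ to $x-2\ell e$ by one of the routes
\[
\begin{array}{ll}
y\to(y',t)\to(x',t)\to x-2\ell e,\quad t=\ell\lfloor x_m/\ell\rfloor-\ell,&\text{if }|x-y|\le\ell,\\[2pt]
y\to x\to x-2\ell e,&\text{if }|x-y|>\ell .
\end{array}
\]
On the first route, $x_m-2\ell\le t\le y_m$. So on both routes the vertical legs go in the direction $-e$ and have total length at most $3\ell$. By Lemma \ref{lem:back}, they cost at most $3\ell L^m\le3\rho^\kappa L^m$.

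The horizontal legs of the first route have a boundary $\sigma_1$ with $\|\sigma_1\|\le2L^m$ and $W(\sigma_1)\le\rho L^m$. It is carried by the hyperplanes $\{x_m\in\ell\Z\}$, so we may take
\[
n(s)=C(L/s)^m(s/\ell)^{1/2}\ge C(L/s)^m\min\{1,s/\ell\}.
\]
Since $0<1-ma+a/2<\alpha$, Lemma \ref{lem:round}(b) gives
\[
\Phi_e(\sigma_1)\le CL^m\ell^{-a/2}\sum_ss^{1-ma+a/2}\min\{1,\rho/s\}^\alpha\le CL^m\rho^{1-ma}(\rho/\ell)^{a/2}=CL^m\rho^\kappa .
\]
The first legs of the second route have a boundary $\sigma_2$ with $\|\sigma_2\|\le2L^m\rho/\ell$ and $W(\sigma_2)\le\rho L^m$. In the same way,
\[
\Phi_e(\sigma_2)\le CL^m\sum_ss^{1-ma}\min\{\rho/\ell,\rho/s\}^\alpha\le CL^m\rho^{1-ma}(\rho/\ell)^{(m-1)a}\le CL^m\rho^\kappa .
\]
The particles now have distribution $\Leb\res(Q_L-2\ell e)$. This differs from $\Leb\res Q_L$ by a measure of norm at most $4L^{m-1}$. By Lemma \ref{lem:round}(a), the difference costs at most $CL^{1+(m-1)p}=CL^{m-p}$.
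\end{proof}

\section{Expansion of the cost for small capacity.}

We prove the upper bound first, then the lower bound, and then combine them. Write
\[
\nu=\mu^+-\mu^-=f\Leb+\nu_s,\qquad J=\int|f|^p\,dx .
\]
Constants may now depend on $\nu$.

\begin{proposition}\label{prop:upper}
$D_c(\mu^-,\mu^+)\le W(\nu)+(KJ+o(1))h$ as $c\to0$.
\end{proposition}

\begin{proof}
\emph{Step 1: the local pattern.} Fix $\eps>0$. Choose $L$ and a path $T_0$ with $\partial T_0\equiv\Leb\res Q_L\pmod1$ and $F_e(T_0)\le(K+\eps)L^m$.

There is a compactly supported vector field $Y_0\in L^1$ with $\partial Y_0=\partial T_0$. Indeed, $\partial T_0$ is a finite linear combination of measures $\Leb\res Q_L-L^m\delta_y$. Each of these is the boundary of $\int_{Q_L}\cur{\overline{yx}}\,dx$, which has a density bounded by a multiple of $|\cdot-y|^{1-m}$. Put $C_0=L^{-m}\|Y_0\|_{L^1}$.

Let $V$ and $v$ be as in Lemma \ref{lem:monge}(a), and fix $\eps'>0$. Approximate $f$ and $v/|v|$ by step functions. We obtain finitely many disjoint cubes $R_j$ in a fixed bounded set, numbers $f_j\ne0$ and unit vectors $e_j$, such that $\tilde f=\sum_jf_j1_{R_j}$ satisfies
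\begin{equation}\label{eq:step}
\|f-\tilde f\|_{L^1}\le\eps',\qquad\sum_j|f_j|^p\int_{R_j}\beta_j\,dx\le\eps' .
\end{equation}
Here $\beta_j=|e_j-v/|v||$ on $\{v\ne0\}$, and $\beta_j=2$ on $\{v=0\}$. The second inequality can be achieved because $v\neq0$ a.e.\ on $\{f\neq0\}$.

\emph{Step 2: periodic copies.} Let $h_j=h|f_j|^{-1/m}$. Take a grid of mesh $Lh_j$ with an edge parallel to $e_j$, and consider its cubes contained in $R_j$. Map $Q_L$ onto each of them by translates of one similarity that turns $e$ into $\operatorname{sgn}(f_j)e_j$. Push $T_0$ and $Y_0$ forward, and multiply by $c\operatorname{sgn}(f_j)$.

Let $S$ be the sum of all the copies of $T_0$. Let $Y_j$ be the sum of the copies of $Y_0$ belonging to $R_j$, and let $Y=\sum_j Y_j$. Then
\[
\partial S=\partial Y\equiv f^c\Leb\pmod c,
\]
where $f^c\to\tilde f$ in $L^1$. The integral of a constant vector field against a current depends only on its boundary. Scaling and subadditivity therefore give
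\begin{equation}\label{eq:S}
E_c(S)\le\sum_j\int e_j\cdot Y_j\,dx+(K+\eps)h\int|\tilde f|^p\,dx .
\end{equation}
Up to a rotation, each copy of $Y_0$ has density $h|f_j|^pY_0(\cdot/h_j)$. So $|Y_j|/h$ is bounded by a rescaled periodic integrable function, restricted to an $O(h)$-neighborhood of $R_j$. These majorants are equi-integrable, and they converge weakly in $L^1$ to $C_0|f_j|^p1_{R_j}$.

By Lemma \ref{lem:round}(a), there is a path $R$ with $\partial R\equiv\nu-f^c\Leb\pmod c$ and
\[
E_c(R)\le(C\eps'^{\,p}+o(1))h .
\]

\emph{Step 3: the full loads.} The measure $z=\nu-\partial S-\partial R$ is a finite sum of Dirac masses with coefficients in $c\Z$. By Birkhoff's theorem, it has an optimal plan with weights in $c\Z$. The corresponding segments form a path $P$ with $\partial P=z$ and $E_c(P)\le W(z)$. Since also $z=\partial(V-Y-R)$,
\begin{equation}\label{eq:P}
E_c(P)\le W(\nu)+\int(|v-Y|-|v|)\,dx+E_c(R).
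\end{equation}
On $\{v\ne0\}$ we have
\[
|v-Y|-|v|\le-\frac v{|v|}\cdot Y+\min\Big\{2|Y|,\frac{|Y|^2}{2|v|}\Big\}.
\]
The integral of the last term is $o(h)$. Indeed, its integral over $\{|Y|>nh\}$, divided by $h$, is uniformly small for large $n$ by equi-integrability. On $\{|Y|\le nh\}$, dominated convergence applies. Treating $\{v=0\}$ by the triangle inequality, we get
\[
\int(|v-Y|-|v|)\,dx+\sum_j\int e_j\cdot Y_j\,dx\le\sum_j\int\beta_j|Y_j|\,dx+o(h)\le(C_0\eps'+o(1))h .
\]
The path $P+S+R$ has boundary $\nu$. Adding \eqref{eq:S}, \eqref{eq:P} and the bound for $R$ gives
\[
\limsup_{c\to0}\frac{D_c(\mu^-,\mu^+)-W(\nu)}h\le(K+\eps)\int|\tilde f|^p\,dx+C_0\eps'+C\eps'^{\,p}.
\]
Let $\eps'\to0$, and then $\eps\to0$.
\end{proof}

For use in Section 5, we prove the lower bound in a form that allows the measures to be displaced.

\begin{proposition}\label{prop:lower}
Let $\mu^\pm$ be mutually singular and let $\rho\ge0$. Along a sequence $c\to0$, let $T_c\in Path(\lambda_c^-,\lambda_c^+)$, where $\lambda_c^\pm\ge0$ have the same mass as $\mu^\pm$ and
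\[
W(\lambda_c^+-\mu^+)+W(\lambda_c^--\mu^-)\le(\rho+o(1))h .
\]
Then, with $C$ depending only on $m$, $\alpha$ and $\nu$,
\[
\liminf_{c\to0}\frac{E_c(T_c)-W(\nu)}h\ge KJ-C(\rho+\rho^\kappa).
\]
\end{proposition}

\begin{proof}
We drop the index $c$ from $T_c$ and $\lambda_c^\pm$. Passing to a subsequence, we may assume $E_c(T)\le W(\nu)+O(h)$.

\emph{Step 1: the excess.} Let $u$ be as in Lemma \ref{lem:monge}, and let $u_c$ be its mollification at scale $h^{5/4}$. Then $u_c$ is $1$-Lipschitz and $|u_c-u|\le h^{5/4}$. Hence $\int u_c\,d(\lambda^+-\lambda^-)\ge W(\nu)-(\rho+o(1))h$, and
\begin{equation}\label{eq:excess}
\mathcal E:=\int_Mc\,g(\theta/c)+\theta(1-\xi\cdot\nabla u_c)\,d\Ha\le E_c(T)-W(\nu)+(\rho+o(1))h .
\end{equation}
Both terms of the integrand are nonnegative. By \eqref{eq:g}, $\int_M\ds\theta_c\,d\Ha=O(h)$.

\emph{Step 2: the cubes.} Fix $0<\eps<1/2$. Choose finitely many disjoint compact sets $A_j\subset\{f\ne0\}$, numbers $f_j\neq0$ and unit vectors $e_j$, such that:
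\begin{itemize}
\item $|\nu_s|(A_j)=0$ and $\sum_j\int_{A_j}|f|^p\ge J-\eps$;
\item $|f-f_j|\le\eps|f|$ and $|\nabla u-e_j|\le\eps$ on $A_j$;
\item \eqref{eq:quad} holds on $\bigcup_jA_j$ with a single constant.
\end{itemize}
Fix $L\in\mathbb N$ and put $h_j=h|f_j|^{-1/m}$. For each $j$, take a grid of mesh $Lh_j$ with an edge parallel to $e_j$, and keep the cubes $Q$ that meet $A_j$. For small $c$, all these cubes are disjoint.

Let $\pi^\pm$ be optimal plans from $\mu^\pm$ to $\lambda^\pm$. Let $\chi_Q$ be the $(\pi^++\pi^-)$-mass of the pairs with exactly one point in $Q$. By Lemma \ref{lem:slice} and averaging, we can translate the grids so that
\begin{equation}\label{eq:cross}
\sum_Q(\|\tau_Q\|+\chi_Q)\le C_\eps/L ,
\end{equation}
where $C_\eps$ does not depend on $L$ or $c$.

For each $Q$, pick $x_Q\in Q\cap A_j$ and put $e_Q=\nabla u(x_Q)$. By \eqref{eq:quad}, $|\nabla u_c-e_Q|=O(h^2/h^{5/4})=O(h^{3/4})$ on $Q$. For $|q|\le1$ we have $1-\xi\cdot q\ge\frac12|\xi-q|^2$, with equality if $|q|=1$. So on $Q$,
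\[
1-\xi\cdot e_Q\le(1+h^{1/4})(1-\xi\cdot\nabla u_c)+O(h^{5/4}).
\]
Since $\M(T)$ is bounded, it follows that
\begin{equation}\label{eq:sumF}
\sum_QF_{c,e_Q}(T\res Q)\le\mathcal E+o(h).
\end{equation}

\emph{Step 3: comparison in one cube.} Rotate $Q$ about its center, by a rotation within $\eps$ of the identity, to a cube $Q'$ with an edge parallel to $e_Q$. Put
\[
\omega_Q=f_j\Leb\res Q',\qquad q_Q=|f_j|^p|Q| .
\]
The mass of $\omega_Q$ is $\pm cL^m$. By scaling and the definition of $K$,
\begin{equation}\label{eq:cell}
\Phi_{c,e_Q}(\omega_Q)\ge ch_jKL^m=Khq_Q .
\end{equation}

Suppose $f_j>0$; the other case is the same, with the signs exchanged. Let $\varphi$ be the density of $\omega_Q\wedge(\mu^+\res Q)$ with respect to $\mu^+$. Define
\[
\tilde\omega_Q=\omega_Q+\int_{Q\times Q}\varphi(x)(\delta_y-\delta_x)\,d\pi^+(x,y),\qquad
\sigma_Q=(\lambda^+-\lambda^-)\res Q-\tilde\omega_Q+\tau_Q .
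\]
Then $\tilde\omega_Q\ge0$ and $\partial(T\res Q)\equiv\tilde\omega_Q+\sigma_Q\pmod c$. In particular, the total mass of $\sigma_Q$ is in $c\Z$.

The measure $\lambda^+\res Q-\tilde\omega_Q$ is the sum of $\mu^+\res Q-\omega_Q$, of $\int_{Q\times Q}(1-\varphi(x))(\delta_y-\delta_x)\,d\pi^+$, and of terms from pairs that enter or leave $Q$. Also, $\lambda^-(Q)$ is at most $\mu^-(Q)$ plus the mass that enters $Q$ under $\pi^-$. Since $\mu^\pm$ are mutually singular, we obtain
\begin{equation}\label{eq:sigma}
\|\sigma_Q\|\le3\|\nu\res Q-\omega_Q\|+\chi_Q+\|\tau_Q\| .
\end{equation}
Define $\rho_Q$ by $W(\omega_Q-\tilde\omega_Q)=hq_Q\rho_Q$. Subadditivity, \eqref{eq:cell}, and Lemmas \ref{lem:round}(a) and \ref{lem:shift} give
\begin{equation}\label{eq:onecube}
Khq_Q\le F_{c,e_Q}(T\res Q)+Ch|Q|^{1/m}\|\sigma_Q\|^p+Chq_Q(\rho_Q^\kappa+L^{-p}).
\end{equation}

\emph{Step 4: summation.} As $c\to0$, the union of the cubes meeting $A_j$ shrinks to the compact set $A_j$. Hence
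\[
\sum_Qq_Q\to q:=\sum_j|f_j|^p|A_j|,\qquad\limsup_{c\to0}\sum_Q\|\nu\res Q-\omega_Q\|\le C\eps .
\]
Moreover, $\sum_Qq_Q\rho_Q\le\rho+o(1)$. Sum \eqref{eq:onecube} over $Q$, apply H\"older's inequality to the error terms, and use \eqref{eq:cross}, \eqref{eq:sumF} and \eqref{eq:sigma}. This gives
\[
Kq\le\liminf_{c\to0}\mathcal E/h+C(\eps+C_\eps/L)^p+Cq^{1-\kappa}\rho^\kappa+CqL^{-p}.
\]
Let $L\to\infty$, and then $\eps\to0$, so that $q\to J$. The claim follows from \eqref{eq:excess}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $m\ge2$ and $1-1/m<\alpha<1$. For all compactly supported measures $\mu^\pm$ on $\R^m$ of equal finite mass,
\[
\lim_{c\to0}\frac{D_c(\mu^-,\mu^+)-W_1(\mu^-,\mu^+)}{c^{1/m}}=K_{\alpha,m}\int_{\R^m}|f|^{1-1/m}\,dx ,
\]
where $f$ is the density of the absolutely continuous part of $\mu^+-\mu^-$.
\end{theorem}

\begin{proof}
Both sides depend only on $\mu^+-\mu^-$, so we may assume that $\mu^\pm$ are mutually singular. Apply Proposition \ref{prop:upper}, and Proposition \ref{prop:lower} with $\rho=0$.
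\end{proof}

\section{Cycles of optimal transport paths.}

In this section, $\mu^-$ and $\mu^+$ have disjoint supports and $f\not\equiv0$. Reversing all orientations if necessary, we assume that $\{f>0\}$ has positive measure. The following definition covers both multi-paths and paths with few cycles.

\begin{definition}
A \emph{family} is a finite list $\vec T=(T_1,\dots,T_n)$ with $T_k\in Path(\mu_k^-,\mu_k^+)$ and $\sum_k\mu_k^\pm=\mu^\pm$. Put $E_c(\vec T)=\sum_kE_c(T_k)$ and $b(\vec T)=\sum_kb(T_k)$. For $N\ge0$, let
\[
\Lambda_N=\liminf_{c\to0}\frac{\inf\{E_c(\vec T):b(\vec T)\le N/c\}-W(\nu)}{h}.
\]
\end{definition}

We will show that $\Lambda_N>KJ$. Suppose that $\Lambda:=\Lambda_N$ is finite. Fix a sequence $c\to0$ and families with
\begin{equation}\label{eq:family}
b(\vec T)\le N/c,\qquad E_c(\vec T)\le W(\nu)+(\Lambda+o(1))h .
\end{equation}
Fix a Lipschitz function $\psi$ equal to $0$ on $\spt\mu^-$ and to $1$ on $\spt\mu^+$. The numbered constants $C_1,C_2,\dots$ depend only on $m$, $N$ and $\mu^\pm$, and not on $\alpha$ or $\Lambda$.

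We first replace the part of the family near the target by a finite graph. The edges $I$ of this graph are simple rectifiable arcs, with weights $w(I)>0$ and lengths $l(I)$. Different edges may overlap in $\R^m$. We write $\cur G=\sum_Iw(I)\cur I$.

\begin{lemma}\label{lem:graph}
For small $c$ in the sequence, there are $t\in(1/3,2/3)$, a path $S$ in $\{\psi\le t\}$, and a finite weighted directed graph $G$ in $\{\psi\ge t\}$ with the following properties. Let $P$ be the set of vertices on $\{\psi=t\}$. Let $Z$ consist of $P$ and the vertices with at least two incoming edges.
\begin{itemize}
\item[(i)] The weights are produced by finitely many particles, of total mass at most $\|\mu^+\|$. Each particle follows directed paths of $G$ that start in $P$. The last of these ends outside $P$, where the particle stops. The others end in $P$.
\item[(ii)] $\partial(S+\cur G)=\lambda^+-\lambda^-$, where $\lambda^\pm\ge0$ have the mass of $\mu^\pm$ and $W(\lambda^\pm-\mu^\pm)=o(h)$. On $\{\psi>t\}$, $\lambda^-$ vanishes and $\lambda^+$ is the distribution of the stopping points.
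\item[(iii)] $E_c(S)+\sum_IcH(w(I)/c)\,l(I)\le W(\nu)+(\Lambda+o(1))h$.
\item[(iv)] At most $C_1/c$ edges end in $Z$.
\end{itemize}
\end{lemma}

\begin{proof}
Apply Proposition \ref{prop:smirnov} to each $T_k$, and call the resulting measure $\eta_k$. The replacement increases neither $E_c(T_k)$ nor $b(T_k)$.

\emph{Step 1: the level $t$.} Since $\sum_k\M(T_k)\ge W(\nu)$, \eqref{eq:family} gives $\sum_k\int c\,g(\theta_k/c)\,d\Ha=O(h)$. By the coarea formula, we can choose $t\in(1/3,2/3)$ so that, with $x$ ranging over $M_k\cap\{\psi=t\}$,
\[
\sum_{k,x}\theta_k(x)\le C_2,\qquad\sum_{k,x}c\,g(\theta_k(x)/c)=O(h).
\]
Avoiding a null set of levels, we also ensure that $\theta_k(x)=\eta_k(\Gamma_x)$ at these points, and that $\eta_k$-a.e.\ curve meets $\{\psi=t\}$ only at these points.

Let $P_k$ consist of those with $\theta_k(x)\ge c\sqrt h$. In total, at most $2C_2/c$ of them have $\theta_k(x)\ge c/2$. By \eqref{eq:g}, the others number $O(\sqrt h/c)$. So $\sum_k\#P_k\le3C_2/c$ for small $c$.

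At the remaining points of the level set, $c\,g(\theta_k/c)\ge(h^{-a/2}-1)\theta_k$. The curves through these points therefore have total mass $o(h)$. Discard them, and let $\eta_k'$ be what remains.

\emph{Step 2: lower bounds for the multiplicity.} Fix $k$ and omit it from the notation in Steps 2 to 4. For a finite set $A$, let $\mathcal X(A)$ be the space of currents $\varphi T$, with $\varphi$ bounded, whose boundary is a combination of Dirac masses on $A$. Then
\[
\dim\mathcal X(A)\le b(T)+\#A<\infty .
\]
For $\psi(x)>t$ and $\gamma\in\Gamma_x$, let $\gamma_x$ be the arc of $\gamma$ from its first point in $P$ to $x$. For every Borel set $\Gamma\subset\Gamma_x$, the current $\int_\Gamma\cur{\gamma_x}\,d\eta'$ belongs to $\mathcal X(P\cup\{x\})$. This space is finite dimensional, so it is the common kernel of countably many test forms. Hence $\cur{\gamma_x}\in\mathcal X(P\cup\{x\})$ for $\eta'$-a.e.\ $\gamma\in\Gamma_x$. In particular, $\theta$ has a positive essential lower bound on $\gamma_x$.

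By Fubini's theorem, for $\eta'$-a.e.\ $\gamma$ this holds for $\Ha$-a.e.\ $x\in\gamma\cap\{\psi>t\}$. Thus it holds for points $x$ arbitrarily close to the end of $\gamma$.

\emph{Step 3: sampling.} Draw $n$ independent curves with law $\eta'/\|\eta'\|$, and give each the mass $\|\eta'\|/n$. The multiplicity $\theta^n(x)$ of their sum converges in probability to its mean $\eta'(\Gamma_x)\le\theta(x)$. By Jensen's inequality,
\[
\mathbb E\,cH(\theta^n/c)\le\theta+c^a\theta^\alpha\le2cH(\theta/c).
\]
By dominated convergence, the expected cost of the sum has limit at most $E_c(T)$. Also, the empirical distributions of the endpoints converge to those of $\eta'$.

We can therefore fix a sample whose cost exceeds $E_c(T)$ by as little as we wish, and whose endpoint distributions are as close as we wish to those of $\eta'$. Shorten each curve very slightly at its end. This does not increase the cost. By Step 2, $\theta$ is now essentially bounded below on each curve after its first point in $P$.

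\emph{Step 4: the graph.} The sampled curves meet $\{\psi>t\}$ in finitely many simple arcs, each starting in $P$. We add these arcs one at a time, and show that their union with $P$ remains a finite graph.

Let $\Sigma$ be the graph obtained so far. The part of a new arc outside $\Sigma$ is a union of relatively open subarcs. Each of them, except possibly the last, has both ends in $\Sigma$. Joining these ends to $P$ inside $\Sigma$ produces an element of $\mathcal X(P)$, and these elements are linearly independent. So there are only finitely many subarcs, and the new union is a finite graph.

Make all endpoints of the arcs vertices. Each edge then has the orientation $\xi$ and a constant weight. The currents that are constant on each edge and have boundary on $P$ lie in $\mathcal X(P)$. They form a space of dimension at least the number of edges minus the number of vertices outside $P$. Write $d(y)$ for the number of edges entering $y$, so that $d(y)\ge1$ outside $P$. Then
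\[
\tfrac12\sum_{y\in Z}d(y)\le\sum_{y\in P}d(y)+\sum_{y\notin P}(d(y)-1)\le b(T)+\#P .
\]

Finally, let $G$ be the abstract disjoint union of these graphs over $k$. Let $S$ be the sum of the parts of all sampled curves in $\{\psi\le t\}$. Define $\lambda^\pm$ as the endpoint distributions, and add to both the discarded mass, placed at one point of $\spt\mu^-$. If the errors in Step 3 sum to $o(h)$, then (i)--(iv) hold.
\end{proof}

Since $\M(S+\cur G)\ge W(\lambda^+-\lambda^-)\ge W(\nu)-o(h)$, property (iii) implies
\begin{equation}\label{eq:gG}
\sum_Ic\,g(w(I)/c)\,l(I)\le(\Lambda+o(1))h .
\end{equation}
Call an edge a \emph{twig} if its weight is at most $c/2$ and no directed path beginning with it reaches $Z$. The other edges form the \emph{trunk}. A vertex outside $Z$ has exactly one incoming edge, and no particle starts there. So every edge that follows a twig is a twig of no larger weight.

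For $\delta=2^{-i}$, $i\ge1$, put
\[
\Theta_c(\delta)=\frac1h\sum_{\text{twigs }I}\min\{w(I),\delta c\}\,l(I).
\]
The next two lemmas bound this quantity from below and from above.

\begin{lemma}\label{lem:many}
For each such $\delta$, $\ \liminf_{c\to0}\Theta_c(\delta)\ge C_3^{-1}\delta^{1/m}-C_4\Lambda\delta/a$.
\end{lemma}

\begin{proof}
\emph{Step 1: the trunk consists of few arcs.} Cut $G$ at $Z$, giving each edge its own copy of any endpoint in $Z$. Every vertex was reachable from $P$, so no directed cycle survives. The trunk becomes a union of rooted trees, directed away from their roots.

A final edge of such a tree either ends in $Z$ or is followed only by twigs. In the second case it has weight greater than $c/2$, and each particle uses at most one such edge. So there are at most $(C_1+2\|\mu^+\|)/c$ final edges. Cutting also at the branch points of these trees, we split the trunk into at most $C_5/c$ directed arcs.

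Along each arc the weight is nonincreasing, and it drops only when particles stop or enter a twig. A particle leaves the trunk in this way at most once. So the total drops $\Delta$ of the arcs sum to at most $\|\mu^+\|$.

\emph{Step 2: rounding.} Fix $0<s<1/4$. Whenever a trunk edge satisfies $|w(I)-nc|\le sc$ for an integer $n\ge0$, replace its weight by $nc$. On an arc with total drop $\Delta$, at most $\Delta/c+2$ integers $n$ occur. Each of them concerns a single subarc. By monotonicity, rounding that subarc changes the boundary by a measure of norm at most $4sc$.

Let $\tilde T$ be the current of the modified graph, with multiplicity $\tilde\theta$. On $\{\psi>t\}$ we then have
\[
\partial\tilde T=\lambda^++\sigma,\qquad\|\sigma\|\le C_6s .
\]
The rounded weights are multiples of $\delta c$. The other trunk edges satisfy $g(w(I)/c)\ge as/2$, so \eqref{eq:gG} bounds their total length. Since $\ds\cdot_{\delta c}$ is even and subadditive,
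\begin{equation}\label{eq:moddelta}
\int\ds{\tilde\theta}_{\delta c}\,d\Ha\le h\,\Theta_c(\delta)+\frac{2\delta}{as}(\Lambda+o(1))h .
\end{equation}

\emph{Step 3: slicing modulo $\delta c$.} Choose $f_0>0$ such that $A=\{f_0\le f\le2f_0\}\cap\spt\mu^+$ has positive measure. Fix $s$ so that $C_6s\le f_0|A|/2$. Let $r^m=\delta c/(4f_0)$ and $Q_x=x+[0,r)^m$.

By Lebesgue's differentiation theorem, for a.e.\ $x\in A$,
\[
r^{-m}\ds{\mu^+(Q_x)}_{\delta c}=\ds{r^{-m}\mu^+(Q_x)}_{4f_0}\to\ds{f(x)}_{4f_0}\ge f_0 .
\]
Moreover,
\[
r^{-m}\int|(\lambda^+-\mu^+)(Q_x)|\,dx\le\frac{2\sqrt m}{r}W(\lambda^+-\mu^+)\to0,\qquad r^{-m}\int|\sigma|(Q_x)\,dx=\|\sigma\| .
\]
For small $c$, all the cubes $Q_x$ with $x\in A$ lie in $\{\psi>t\}$. Fatou's lemma and \eqref{eq:slice}, with modulus $\delta c$, now give
\[
\tfrac12f_0|A|-o(1)\le r^{-m}\int_A\ds{\partial\tilde T(Q_x)}_{\delta c}\,dx\le\frac{2\sqrt m}r\int\ds{\tilde\theta}_{\delta c}\,d\Ha .
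\]
Since $r=(4f_0)^{-1/m}\delta^{1/m}h$, the claim follows from \eqref{eq:moddelta}.
\end{proof}

\begin{lemma}\label{lem:few}
Suppose that $\Lambda\le KJ$, and let $\vartheta=1/(m-a/2)$. Then $\limsup_{c\to0}\Theta_c(\delta)\le C\delta^\vartheta$, with $C$ independent of $\delta$.
\end{lemma}

\begin{proof}
Let $\rho_c(\delta)=h^{-1}\sum w(I)l(I)$, where the sum is over the twigs with $w(I)\le\delta c$. Put $\rho=\limsup_{c\to0}\rho_c(\delta)$. By \eqref{eq:g} and \eqref{eq:gG}, $\rho\le2\Lambda/a$.

Delete these twigs. Every edge that follows a deleted edge is also deleted, so this only stops some particles early. Thus $\lambda^+$ moves by at most $\rho_c(\delta)h$ in the distance $W$. On a deleted edge, $cH(w/c)\ge\delta^{-a}w$. So the left side of (iii) decreases by at least $\delta^{-a}\rho_c(\delta)h$.

Apply Proposition \ref{prop:lower} to the resulting paths, along a subsequence on which $\rho_c(\delta)\to\rho$. We obtain
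\[
\Lambda-\delta^{-a}\rho\ge KJ-C(\rho+\rho^\kappa).
\]
Since $\Lambda\le KJ$ and $\rho$ is bounded independently of $\delta$, this gives $\delta^{-a}\rho\le C\rho^\kappa$. Hence $\rho\le C\delta^{a/(1-\kappa)}=C\delta^\vartheta$.

Grouping the twigs dyadically by weight, we have
\[
\Theta_c(\delta)\le\sum_{j\ge0,\ 2^j\delta\le1/2}2^{1-j}\rho_c(2^j\delta).
\]
The claim follows because $\vartheta<1$.
\end{proof}

\begin{theorem}\label{thm:gap}
Let $m\ge2$ and $1-1/m<\alpha<1$. Suppose that $\mu^-$ and $\mu^+$ have disjoint compact supports and that $f\not\equiv0$. Then, for every $N\ge0$,
\[
\Lambda_N>K_{\alpha,m}\int_{\R^m}|f|^{1-1/m}\,dx .
\]
Moreover, there is $k_*>0$, depending only on $m$, $N$ and $\mu^\pm$, such that
\[
\Lambda_N\ge\frac{k_*}{\alpha-(1-1/m)}\qquad\text{whenever }\alpha\le1-\frac1{2m}.
\]
\end{theorem}

\begin{proof}
We may assume that $\Lambda=\Lambda_N$ is finite. If $\Lambda\le KJ$, then Lemmas \ref{lem:many} and \ref{lem:few} give $\delta^{1/m}\le C(\delta^\vartheta+\delta)$ for all $\delta=2^{-i}$. This is impossible, because $\vartheta>1/m$.

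For the second claim, let $1/(2m)\le a<1/m$. For $0<w\le1/2$, summing two geometric series gives
\[
\sum_{i\ge1}2^{ia}\min\{w,2^{-i}\}\le C_7w^\alpha\le C_8\,g(w).
\]
By \eqref{eq:gG} and Fatou's lemma,
\[
\sum_{i\ge1}2^{ia}\liminf_{c\to0}\Theta_c(2^{-i})\le C_8\Lambda .
\]
Inserting Lemma \ref{lem:many}, we get $\sum_{i\ge1}2^{-i(1/m-a)}\le C_9\Lambda$. The left side is at least $1/(2(1/m-a))$, and $1/m-a=\alpha-(1-1/m)$.
\end{proof}

\begin{corollary}\label{cor:final}
Under the assumptions of Theorem \ref{thm:gap}, the following hold.
\begin{itemize}
\item[(a)] If $T_c\in Path(\mu^-,\mu^+)$ is optimal for $\M_{\alpha,c}$, or only satisfies $E_c(T_c)\le D_c(\mu^-,\mu^+)+o(c^{1/m})$, then $c\,b(T_c)\to\infty$ as $c\to0$.
\item[(b)] There is $\eps>0$ such that, for all small $c$, every transport multi-path $(T_k)$ with capacity $c$ from $\mu^-$ to $\mu^+$ satisfies
\[
\sum_k\M_\alpha(T_k)\ge\inf_{T\in Path(\mu^-,\mu^+)}\M_{\alpha,c}(T)+\eps\,c^{\alpha-1+1/m}.
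\]
One can take $\eps\to\infty$ as $\alpha\downarrow1-1/m$.
\end{itemize}
\end{corollary}

\begin{proof}
If $b(T_c)\le N/c$ along a sequence, then Theorem \ref{thm:main} gives $\Lambda_N\le KJ$. This contradicts Theorem \ref{thm:gap}, and proves (a).

By \cite[Theorem 3.3]{multi}, there is an optimal multi-path with finitely many components. Each component is $\M_\alpha$-optimal for its own boundary, and is therefore cycle-free by \cite[Corollary 4.5]{decomp}. By Proposition \ref{prop:smirnov} and optimality, its multiplicity is at most $c$. Hence $\M_\alpha(T_k)=\M_{\alpha,c}(T_k)$, and the multi-path is a family with $b=0$. So (b) holds with any $\eps<\Lambda_0-KJ$. The last claim follows from Theorem \ref{thm:gap} and Proposition \ref{prop:K}.
\end{proof}

The results above do not give the numerical value of $K_{\alpha,m}$ or the exact coefficient for multi-paths. They already apply to the irrigation of a region from one point.

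\begin{example}
Let $m=2$ and $1/2<\alpha<1$. Let $\mu^-=\delta_0$ and $\mu^+=\Leb\res Q$, where $Q$ is a closed unit square that does not contain the origin. For $c\ge1$, every $\M_\alpha$-optimal path is also $\M_{\alpha,c}$-optimal, and it is cycle-free. As $c\to0$, the minimal cost is
\[
c^{\alpha-1}\int_Q|x|\,dx+K_{\alpha,2}\,c^{\alpha-1/2}+o(c^{\alpha-1/2}).
\]
Only about $1/c$ full loads leave the source. Nevertheless, for every $N$, each optimal path has more than $N/c$ independent cycles once $c$ is small enough.
\end{example}

\end{document}
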